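\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfx}{\mathbf{x}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Block Rewards and the Smallest Miner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why should a block reward be divided in proportion to hash rate?
Chen, Papadimitriou, and Roughgarden proved that, for risk-neutral
miners with integer hash rates, no other allocation rule is symmetric,
strongly budget-balanced, sybil-proof, and weakly collusion-proof under
proportional sharing. We give a direct proof of their theorem in a few
lines. A miner with hash rate~1 cannot be underpaid; every miner can
split into such miners; and when nobody is underpaid, nobody is
overpaid. The proof uses no induction and examines only one coalition
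for each value of the total hash rate. It extends to real hash rates
under the same four axioms, with no continuity assumption. We also
shorten the proof of the companion characterization, which assumes weak
budget-balance and strong collusion-proofness.
\end{abstract}

\section{Introduction}\label{s:intro}

A Bitcoin miner who supplies a tenth of the network's computation earns,
in expectation, a tenth of each block reward~\cite{Nakamoto}. A protocol
designer might prefer some other division, for instance one that favors
small miners. Chen, Papadimitriou, and Roughgarden~\cite{CPR} showed
that, with risk-neutral miners, any such change sacrifices one of four
properties:
\begin{itemize}
\item {\em Symmetry.} Rewards do not depend on who is who.
\item {\em Strong budget-balance.} The whole block reward is paid out.
\item {\em Sybil-proofness.} Posing as several miners does not pay.
\item {\em Weak collusion-proofness.} A pool that shares its income in
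proportion to hash rate cannot make all of its members strictly better
off.
\end{itemize}
The last two properties constrain every split and every coalition.
{\em Which of these constraints actually force proportionality?} This
paper answers the question and, in doing so, simplifies the proof.

\subsection{The Uniqueness Theorem and Its Proofs}\label{ss:prior}

The proof in~\cite{CPR} is an induction on the number of miners whose
hash rate exceeds~1. Its inductive step has three parts: one argument
shows that these miners are not overpaid, a second shows that they are
not underpaid, and a third settles the remaining miners.
Collusion-proofness is invoked afresh for each large miner in each
configuration.

Leshno and Strack~\cite{LS} independently characterized the proportional
rule under a stronger hypothesis, namely that no coalition can raise its
{\em total} reward. Together with sybil-proofness, this makes every
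merge and every split exactly neutral. A miner's reward can then be
followed through a chain of equalities: split the miner into equal
pieces, merge its rivals, and split them into pieces of the same
size.\footnote{We attribute this chain to~\cite{LS} from memory, and
have not rechecked it against their text. None of our proofs relies on
the attribution.} Weak collusion-proofness does not directly supply the
middle equality, because a pool of unequal miners might gain in total
while one of its members loses.

Characterizations by merging and splitting have a longer history in the
study of bankruptcy problems~\cite{ONeill,deFrutos,JMS}. In that
setting, Calleja and Llerena~\cite{CL} show that it suffices to consider
merges and splits among identical claimants when claims are rational,
and they add monotonicity or continuity to handle real claims.

We borrow two devices from these works. One is to break a miner into
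units, as in~\cite{CPR,LS}. The other is to treat all the rivals of a
miner as a single miner and apply budget-balance, as in~\cite{LS} and
the bankruptcy literature. Our observation is that no reward has to be
determined exactly along the way. A lower bound is enough, and it is
enough to prove it for a miner with hash rate~1. This removes the
induction and the separate upper bounds of the first proof, and the
merge-and-split equalities of the second.

\subsection{Our Results}

Miners are risk-neutral throughout. Our main contribution is:
\begin{enumerate}
\item[(1)] A direct proof of the uniqueness theorem of~\cite{CPR}, under
its original hypotheses (Theorem~\ref{t:main}). When the total hash rate
is~$m$, the only coalition considered consists of $m-1$ out of $m$
identical miners.
\end{enumerate}
The same paper has a second characterization, for rules that may
withhold part of the reward. Here we keep the idea of the original
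induction but reduce it to a single split:
\begin{enumerate}
\item[(2)] A short proof that symmetry, weak budget-balance,
sybil-proofness, and strong collusion-proofness characterize the
generalized proportional rules (Theorem~\ref{t:weak}).
\end{enumerate}
Does the proof in~(1) tell us anything more? It gives two further
results almost for free:
\begin{enumerate}
\item[(3)] If a symmetric, strongly budget-balanced, sybil-proof rule
pays a miner with hash rate~1 a $1-\delta$ fraction of its proportional
share against a single rival, then it pays every miner at least that
fraction in every configuration with the same total hash rate
(Corollary~\ref{c:approx}).
\item[(4)] If the four properties in the opening list are imposed for
all positive real hash rates, the proportional rule is still the only
solution (Corollary~\ref{c:real}).
\end{enumerate}

\section{Model}\label{s:model}

We use the model of~\cite{CPR} and keep its labels for the axioms.

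\subsection{Allocation Rules}

A {\em configuration} is a tuple $\bfh=(h_1,\ldots,h_n)$ of positive
integers, of any length $n\ge1$. The entry $h_i$ is the {\em hash rate}
of miner~$i$, and $\sum_j h_j$ is the {\em total} of~$\bfh$. A {\em unit
miner} is one with hash rate~1, and $1^m$ is the configuration of $m$
unit miners. An {\em allocation rule}~$\bfx$ assigns an expected reward
$x_i(\bfh)\ge0$ to each miner~$i$ of each configuration~$\bfh$.

\subsection{Axioms}

\begin{enumerate}
\item[A1.] \textbf{Symmetry}: Permuting the hash rates permutes the
rewards in the same way.

\item[A2a.] \textbf{Strong budget-balance}: The rewards always sum to~1.

\item[A2b.] \textbf{Weak budget-balance}: The rewards always sum to at
most~1.

\item[A3.] \textbf{Sybil-proofness}: Whenever $\bfh'$ results
from~$\bfh$ by substituting for miner~$i$ a nonempty set~$S$ of miners
with $\sum_{j\in S}h'_j\le h_i$, we have
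\[
\sum_{j\in S}x_j(\bfh')\le x_i(\bfh).
\]
\end{enumerate}
All of our rules are symmetric, so the order in which miners are listed
is immaterial.

A nonempty set~$T$ of miners of~$\bfh$ {\em pools} by substituting for
itself one miner~$i^*$ with hash rate at most $\sum_{j\in T}h_j$. If
$\bfh'$ is the resulting configuration, proportional sharing pays
member $i\in T$ the amount
\[
x_{i^*}(\bfh')\cdot\frac{h_i}{\sum_{j\in T}h_j}.
\]
The member {\em gains} if this amount is strictly more than $x_i(\bfh)$,
and {\em loses} if it is strictly less.
\begin{enumerate}
\item[A4b.] \textbf{Strong collusion-proofness (under proportional
sharing)}: In every pool in which some member gains, another member
loses.

\item[A4c.] \textbf{Weak collusion-proofness (under proportional
sharing)}: In every pool, some member does not gain.
\end{enumerate}

\subsection{Examples}

\begin{example}[Proportional and generalized proportional rules]
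\label{ex:prop}
Given a nondecreasing function $c:\{1,2,\ldots\}\to[0,1]$, the {\em
generalized proportional rule} pays
\[
x_i(\bfh)=c(m)\cdot\frac{h_i}{m}
\]
in each configuration with total~$m$. It satisfies A1 and A2b. The {\em
proportional rule} is the case $c\equiv1$, and also satisfies A2a.

A group with combined hash rate~$a$, facing outsiders with combined hash
rate $b\ge0$, earns $c(a+b)\cdot a/(a+b)$. This amount does not depend
on how the group is subdivided, and is nondecreasing in~$a$. Hence no
split is profitable and no member of a pool gains, so A3, A4b, and A4c
all hold.
\end{example}

\begin{example}[Largest-miner rule]\label{ex:largest}
Divide the reward equally among the miners with the highest hash rate.
This rule satisfies A1 and A2a. It also satisfies A3. A unique largest
miner already receives everything. Any other miner has a rival at least
as large, so if it splits or lowers its hash rate, it earns nothing.
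\end{example}

\section{Short Proofs of the Characterizations}\label{s:proofs}

\subsection{Uniqueness of the Proportional Rule}\label{ss:main}

We now prove the main theorem of~\cite{CPR}, which is Theorem~1 there.

\begin{theorem}[Uniqueness under A1, A2a, A3, A4c]\label{t:main}
An allocation rule satisfies symmetry, strong budget-balance,
sybil-proofness, and weak collusion-proofness (under proportional
sharing) if and only if it is the proportional rule.
\end{theorem}

\begin{proof}
The proportional rule satisfies the axioms by Example~\ref{ex:prop}.
Conversely, let $\bfx$ satisfy them, and consider configurations with a
fixed total $m\ge2$. (For $m=1$, the sole miner receives~1 by A2a.)

{\em Step 1: A unit miner always receives at least $1/m$.} Let $q$ be
the reward of the second miner in $(1,m-1)$. In $1^m$ everyone receives
$1/m$, by A1 and A2a, so applying A4c to a pool of $m-1$ of these miners
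gives $q\le(m-1)/m$. Every configuration containing a unit miner arises
from $(1,m-1)$ by splitting the second miner. By A3 the unit miner's
rivals therefore receive at most~$q$ in all, and by A2a it receives at
least $1-q\ge1/m$.

{\em Step 2: Everyone receives the proportional share.} Miner~$i$
of~$\bfh$ can split into $h_i$ unit miners, so A3 and Step~1 give
\[
x_i(\bfh)\ge\frac{h_i}{m}.
\]
Both sides sum to~1 over~$i$, so equality holds for every~$i$.
\end{proof}

Why is no induction needed? The proof in~\cite{CPR} splits miners only
into units, and so must dismantle a configuration one miner at a time.
But A3 also covers unequal splits, and a single such split produces all
the rivals of a unit miner at once.

\subsection{Weak Budget-Balance}\label{ss:weak}

Step~1 gives the unit miner whatever its rivals do not receive, which is
not justified when the rule may withhold rewards. For the second
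characterization of~\cite{CPR} (Theorem~2 there), we instead condense
the original induction by looking at a counterexample with as many
miners as possible.

\begin{theorem}[Characterization under A1, A2b, A3, A4b]\label{t:weak}
An allocation rule satisfies symmetry, weak budget-balance,
sybil-proofness, and strong collusion-proofness (under proportional
sharing) if and only if it is a generalized proportional rule.
\end{theorem}

\begin{proof}
One direction is Example~\ref{ex:prop}. For the other, let $c(m)$ be the
reward of a lone miner with hash rate~$m$. Then $c(m)\in[0,1]$ by A2b,
and $c$ is nondecreasing by A3. Fix a total~$m$, and call miner~$i$ {\em
overpaid} or {\em underpaid} if it receives more or less than
$c(m)h_i/m$, respectively.

Suppose that some configuration with total~$m$ has such a miner, and
choose one, $\bfh$, with the most miners. It has miners of both kinds.
Indeed, if none were underpaid, the lone miner would profit by splitting
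into~$\bfh$, contrary to A3; and if none were overpaid, the pool of all
miners would violate A4b. By A1, an overpaid and an underpaid miner have
different hash rates, so one of them, say~$i$, has $h_i>1$.

Split $i$ into two miners with hash rates 1 and $h_i-1$. By the choice
of~$\bfh$, each of the two receives exactly $c(m)/m$ per unit of hash
rate. If $i$ was underpaid, this split violates A3. If $i$ was overpaid,
both new miners gain by pooling again, which violates A4b.
\end{proof}

\section{Beyond Collusion-Proofness and Integer Hash Rates}
\label{s:beyond}

The proof of Theorem~\ref{t:main} makes little use of
collusion-proofness or of integrality. This section records what it
gives when either one is dropped.

\subsection{Approximate Proportionality}

Collusion-proofness served only to bound the number~$q$. Without that
axiom, the same number still controls every configuration with
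total~$m$.

\begin{corollary}[Rules with A1, A2a, A3]\label{c:approx}
Let $\bfx$ be symmetric, strongly budget-balanced, and sybil-proof. Fix
$m\ge2$, and define $\delta$ by $x_1(1,m-1)=(1-\delta)/m$. Then
$0\le\delta\le1$, and
\[
x_i(\bfh)\ge(1-\delta)\cdot\frac{h_i}{m}
\]
for every configuration~$\bfh$ with total~$m$ and every miner~$i$.
\end{corollary}

\begin{proof}
Step~1 shows, without using A4c, that a unit miner receives at least
$1-q=(1-\delta)/m$. Splitting miner~$i$ into units gives the displayed
bound. Summing it over~$i$ gives $\delta\ge0$, and $\delta\le1$ because
rewards are nonnegative.
\end{proof}

For $m\ge3$ the factor $1-\delta$ cannot be improved. Mix the
proportional rule and the largest-miner rule (Example~\ref{ex:largest})
with weights $1-\delta$ and~$\delta$. The mixture satisfies A1, A2a, and
A3, and pays exactly $(1-\delta)h_i/m$ to every miner that is not among
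the largest.

\subsection{Real Hash Rates}

As noted in~\cite{CPR}, the integer case yields the rational case by a
change of units. Real hash rates need not have a common unit. Step~1,
however, places no condition on the individual sizes of the rivals.

\begin{corollary}[Uniqueness with Real Hash Rates]\label{c:real}
Let configurations be finite tuples of positive real numbers. Among
rules with nonnegative rewards, the proportional rule is the only one
that satisfies A1, A2a, A3, and A4c on this domain.
\end{corollary}

\begin{proof}
The verification in Example~\ref{ex:prop} is unchanged. For uniqueness,
fix a total~$m$ and an integer $N\ge2$. Step~1, with $m/N$ as the unit,
shows that a miner with hash rate $m/N$ receives at least $1/N$ in every
configuration with total~$m$. Split miner~$i$ into
$\lfloor Nh_i/m\rfloor$ such miners, together with one more miner for
any remainder.\footnote{Rounding down in this way is a standard device;
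see, e.g., \cite[Lemma~5]{BVBL} for its use with sybil attacks on
voting.} By A3 and nonnegativity,
\[
x_i(\bfh)\ge\frac{\lfloor Nh_i/m\rfloor}{N}\ge\frac{h_i}{m}-\frac1N.
\]
Letting $N\to\infty$ gives $x_i(\bfh)\ge h_i/m$, and A2a forces
equality as before.
\end{proof}

\end{document}
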